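# Sharp residual rates of Tseng's splitting algorithm in $L_p$ spaces, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Cholamjiak and Sunthrayuth studied Tseng's splitting algorithm with a non-monotone adaptive step size in 2-uniformly convex and uniformly smooth Banach spaces. We determine the worst-case order of the smallest residual in $N$ iterations of their unanchored algorithm. In infinite-dimensional $L_p$, $1<p<2$, and for a fixed Lipschitz bound that is not too small relative to the step size parameters, the order is $N^{-p/4}$ for monotone equations and $N^{-(p-1)/p}$ for variational inequalities and inclusions. Both are slower than the Hilbert space rate $N^{-1/2}$. The lower bounds use linear operators and hold for every choice of step size increments. Over all spaces admitted by their weak convergence theorem, the best exponent is $1/4$ for equations, and no positive exponent is valid for variational inequalities.

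**Keywords:** monotone operator; Tseng's splitting; mirror-prox; Banach space; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Consider the *monotone inclusion problem* in a real Banach space $E$:
$$\text{find } z\in E \text{ such that } 0\in(A+B)z. \tag{1.1}$$
Here $A:E\to E^*$ is monotone and $L$-Lipschitz continuous, and $B:E\to2^{E^*}$ is maximal monotone. The choice $B=0$ gives a monotone equation. The normal cone $B=N_C$ gives a variational inequality.

Tseng [12] solved (1.1) in Hilbert space by a forward-backward-forward method. In 2019, Shehu [10] carried it over to 2-uniformly convex and uniformly smooth spaces by means of the duality mapping $J$:
$$\begin{cases}y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\\ x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big).\end{cases} \tag{1.2}$$
For $B=0$ this is Nemirovski's mirror-prox method [9] with prox-function $\frac12\|\cdot\|^2$. In 2021, Yang, Cholamjiak and Sunthrayuth [14] gave a step size rule for (1.2) that does not use $L$ and allows the steps to increase. They proved weak convergence when $J$ is weakly sequentially continuous, and strong convergence of a Halpern variant. They gave no rate.

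The extent to which $y_n$ fails to solve (1.1) is measured by the *residual*
$$r_n=\operatorname{dist}(0,\,Ay_n+By_n).$$
In Hilbert space, $\min_{n\le N}r_n=O(N^{-1/2})$ by Monteiro and Svaiter [8], and slow rotations show that this order is attained (compare [7]). In Banach spaces, Shehu [10] proved $\min_{n\le N}\|x_n-y_n\|=O(N^{-1/2})$. This does not give the same rate for $r_n$, because $J$ need not be Lipschitz.

Dang and Lan [3] obtained the rate $N^{-1/2}$ for non-Euclidean extragradient methods whose prox-function has a Lipschitz gradient. In $\ell_p^d$ this requirement makes the constant depend on $d$ (see [6]). Dimension-free bounds $O(N^{-1/2})$ for equations in $\ell_p^d$, $1<p\le2$, were obtained for other methods by Song et al. [11] and by Diakonikolas, Daskalakis and Jordan [6]. We know of no earlier determination of the rate of (1.2) itself.

In this paper we show that the algorithm of [14] loses a power of $N$, and that the loss depends on the presence of constraints. The worst-case orders of $\min_{n\le N}r_n$ are as follows, where $q=p/(p-1)$.

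| Problem | Hilbert space (known) | infinite-dimensional $L_p$, $1<p<2$ |
|---|---|---|
| $B=0$ | $N^{-1/2}$ | $N^{-p/4}$ |
| $B=N_C$, or general $B$ | $N^{-1/2}$ | $N^{-1/q}$ |

Note that $1/q<p/4<1/2$. The worst case is taken over problems and starting points with $\|x_1\|+\|z\|\le1$ for some solution $z$. The bound $L$ is fixed with $L\ge K_p\mu/\lambda_1$, where $\mu,\lambda_1$ are the parameters of the rule and $K_p$ depends only on $p$. The same orders hold for every constant step $0<\lambda<(p-1)/L$.

The upper bound $N^{-1/q}$ follows quickly from standard inequalities. The main contributions are the exponent $p/4$ and the two lower bounds.

Section 2 collects auxiliary lemmas. Section 3 proves the upper bounds and constructs the examples. Section 4 treats variational inequalities and gives single problems that converge slowly under all hypotheses of [14, Theorem 3.4].

## 2. Preliminaries

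Let $E$ be 2-uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is the bijection determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The Lyapunov functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(z,y)+\phi(y,x)=\phi(z,x)+2\langle y-z,Jy-Jx\rangle. \tag{2.1}$$
There are constants $c,\kappa>0$ such that, for $x,y\in E$ and $\xi,\zeta\in E^*$,
$$c\|x-y\|^2\le\phi(x,y),\qquad \|\xi-\zeta\|^2\le\|\xi\|^2-2\langle J^{-1}\xi,\zeta\rangle+\kappa\|\zeta\|^2. \tag{2.2}$$

Throughout, $1<p<2$ and $q=p/(p-1)$. The term $L_p$ space includes $\ell_p$ and $\ell_p^d$. In these spaces we take $c=p-1$ and $\kappa=q-1$ (see [2, 13]), so that $\sqrt{c/\kappa}=p-1$. Moreover $J^{-1}\xi=\|\xi\|_q^{2-q}|\xi|^{q-1}\operatorname{sgn}\xi$.

The first lemma records standard properties of the Mazur map. Part (i) is a form of the stability of Hölder's inequality [1].

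**Lemma 2.1.** *For $x\in L_p$ put $Mx=\|x\|_p^{1-p/2}|x|^{p/2}\operatorname{sgn}x\in L_2$. If $\|x\|_p,\|y\|_p\le R$, then*

(i) $\|Mx-My\|_2^2\le q\,\phi(y,x)$;

(ii) $\|Jx-Jy\|_q\le3R^{1-2/q}\|Mx-My\|_2^{2/q}$.

*Proof.* Write $x=a\hat x$ and $y=b\hat y$ with $a,b\ge0$ and unit vectors $\hat x,\hat y$. Put $D=\|M\hat x-M\hat y\|_2$. Then
$$\|Mx-My\|_2^2=(a-b)^2+abD^2,\qquad\phi(y,x)=(a-b)^2+2ab\big(1-\langle\hat y,J\hat x\rangle\big).$$
Let $u=|\hat y|^{p/2}$ and $v=|\hat x|^{p/2}$. The weighted arithmetic-geometric mean inequality gives
$$\frac{u^2}p+\frac{v^2}q-\frac{(u-v)^2}q=\Big(1-\frac2q\Big)u^2+\frac2q\,uv\ge u^{2/p}v^{2/q}.$$
Use this where $\hat x\hat y\ge0$, and use $u^2/p+v^2/q\ge(u+v)^2/(2q)$ elsewhere. Integration gives $1-\langle\hat y,J\hat x\rangle\ge D^2/(2q)$, which proves (i).

The function $|t|^{2/q}\operatorname{sgn}t$ is $(2/q)$-Hölder with constant 2, so $\|J\hat x-J\hat y\|_q\le2D^{2/q}$. We may assume $b\le a$. Then $\|Jx-Jy\|_q\le a-b+2bD^{2/q}$. Both $a-b$ and $bD$ are at most $\|Mx-My\|_2$, and (ii) follows. □

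**Lemma 2.2.** *There is $\varepsilon\in(0,1/8)$, depending only on $p$, with the following property. Let $P(t)=1+\varepsilon(\cos t+\sin2t)$ and $F=P^{q-1}$, and let $\mathbb E$ denote the mean over $[0,2\pi]$. Then*
$$S_1:=\varepsilon\,\mathbb E(F\cos t)>0,\qquad S_2:=\varepsilon\,\mathbb E(F\sin2t)>0,$$
$$T:=\varepsilon\,\mathbb E(F\sin t)=2\varepsilon\,\mathbb E(F\cos2t)>0.$$

*Proof.* The two expressions for $T$ agree because $\mathbb E(P^{q-1}P')=0$. Taylor expansion gives $S_1,S_2=\frac{q-1}2\varepsilon^2+O(\varepsilon^3)$ and $T=\frac{(q-1)(q-2)}4\varepsilon^3+O(\varepsilon^4)$. Since $q>2$, any sufficiently small $\varepsilon$ works. □

Let $\Omega$ be a finite set with positive weights. For real $u$ and complex $f$ on $\Omega$, write $[u,f]=\int_\Omega u\bar f$.

**Lemma 2.3.** *Let $y$ be real and $f,e$ complex functions on $\Omega$, with $\|e\|_q=1$ and $[y,e]\ne0$. For real $u$ define*
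$$\Lambda(u)=\frac{[u,e]}{[y,e]},\qquad A_{f,e}u=\operatorname{Re}\Big(\Lambda(u)f-\frac{[u,f]-\Lambda(u)[y,f]}{\overline{[y,e]}}\,e\Big). \tag{2.3}$$
*Then $A_{f,e}:L_p\to L_q$ is linear, and:*

(i) $A_{f,e}y=\operatorname{Re}f$ *and* $\langle u,A_{f,e}u\rangle=|\Lambda(u)|^2\operatorname{Re}[y,f]$;

(ii) $\|A_{f,e}\|\le2\|f\|_q/|[y,e]|+|[y,f]|/|[y,e]|^2$;

(iii) *if $U$ is induced by a measure-preserving permutation, and $f,e$ lie in the same eigenspace of $U$, then $A_{f,e}U=UA_{f,e}$.*

*Proof.* We have $\Lambda(y)=1$ and
$$\langle u,A_{f,e}u\rangle=\operatorname{Re}\Big(\Lambda(u)\overline{[u,f]}-\overline{\Lambda(u)}[u,f]+|\Lambda(u)|^2[y,f]\Big).$$
This gives (i). Part (ii) is Hölder's inequality. For (iii), replacing $u$ by $Uu$ multiplies both $[u,e]$ and $[u,f]$ by the common eigenvalue. □

## 3. Main results

We work under the standing hypotheses of [14].

**Assumption 3.1.**

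(A1) $E$ is 2-uniformly convex and uniformly smooth.

(A2) $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.

(A3) Problem (1.1) has a solution $z$.

**Algorithm 1** ([14, Algorithm 1]).

**Step 0.** Choose $x_1\in E$, $\lambda_1>0$, $\mu\in(0,\sqrt{c/\kappa})$ and $\theta_n\ge0$ with $\Theta=\sum\theta_n<\infty$.

**Step 1.** Compute $y_n$ and $x_{n+1}$ by (1.2).

**Step 2.** Put
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n\Big\},$$
where the quotient is $+\infty$ if $Ax_n=Ay_n$. Increase $n$ and return to Step 1.

If $x_n=y_n$, this point is a solution and the iterates remain there.

**Lemma 3.2** ([14, Lemmas 3.2 and 3.3]). *Under Assumption 3.1, $\min\{\mu/L,\lambda_1\}\le\lambda_n\le\lambda_1+\Theta$ and*
$$\phi(z,x_{n+1})\le\phi(z,x_n)-\Big(1-\frac{\kappa\mu^2}c\frac{\lambda_n^2}{\lambda_{n+1}^2}\Big)\phi(y_n,x_n).$$

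### 3.1. Upper bounds

Put $R=\|x_1\|+\|z\|$ and $g_n=\phi(y_n,x_n)^{1/2}$. In this subsection, $K$ denotes constants depending only on $c,\kappa,\mu,\lambda_1,\Theta$ and $L$.

**Lemma 3.3.** *Under Assumption 3.1,*
$$\sup_n\|x_n\|\le KR,\qquad\sum_ng_n^2\le KR^2,\qquad\phi(y_n,x_{n+1})\le Kg_n^2.$$

*Proof.* We have $\lambda_n^{-1}(Jx_n-Jy_n)-Ax_n\in By_n$ and $-Az\in Bz$. Monotonicity of $B$ and (2.2) give
$$2\langle y_n-z,Jy_n-Jx_n\rangle\le2\lambda_nL\|y_n-z\|\|x_n-z\|\le\phi(z,y_n)+(\lambda_nL/c)^2\phi(z,x_n).$$
Thus $g_n^2\le K\phi(z,x_n)$ by (2.1).

Let $\Delta_n=\lambda_n+\theta_n-\lambda_{n+1}\ge0$. Then $\sum\Delta_n\le\lambda_1+\Theta$ and $\lambda_n^2/\lambda_{n+1}^2\le1+K\Delta_n$. Lemma 3.2 now yields
$$\phi(z,x_{n+1})\le(1+K\Delta_n)\phi(z,x_n)-(1-\kappa\mu^2/c)g_n^2.$$
Since $\phi(z,x_1)\le R^2$, the first two claims follow. Finally, (2.2) gives $\phi(y_n,x_{n+1})\le\kappa\lambda_n^2\|Ay_n-Ax_n\|^2\le Kg_n^2$. □

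**Theorem 3.4.** *Under Assumption 3.1, Algorithm 1 satisfies the following for all $N\ge1$.*

(i) *If $E$ is an $L_p$ space, then $\min_{n\le N}r_n\le KRN^{-1/q}$.*

(ii) *If $E$ is an $L_p$ space and $B=0$, then $\min_{n\le N}r_n\le KRN^{-p/4}$.*

(iii) *If $B=0$, then $\min_{n\le N}r_n\le KRN^{-1/4}$, whatever the modulus of smoothness of $E$.*

*Proof.* In $L_p$, Lemmas 2.1(i) and 3.3 give $\|Mx_j-Mx_{j+1}\|_2\le Kg_j$. Hence, by Lemma 2.1(ii),
$$\|Jx_n-Jx_{n+k}\|\le KR^{1-2/q}\Big(\sum_{j=n}^{n+k-1}g_j\Big)^{2/q}. \tag{3.1}$$
By (1.2), $\lambda_n^{-1}(Jx_n-Jx_{n+1})\in(A+B)y_n$. Some $n\le N$ has $g_n\le KRN^{-1/2}$, so (3.1) with $k=1$ proves (i).

Now let $B=0$ and $1\le k\le N$. The set $\{1,\dots,N\}$ contains at least $N/(2k)$ disjoint blocks of $k$ consecutive integers. By Lemma 3.3 and the Cauchy–Schwarz inequality, one block $I=\{n,\dots,n+k-1\}$ satisfies $\sum_{j\in I}g_j\le KRkN^{-1/2}$.

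Since $\|x_j-y_j\|+\|y_j-x_{j+1}\|\le Kg_j$, we get $\|Ay_j-Ay_n\|\le KRkN^{-1/2}$ for $j\in I$. Also $\sum_{j\in I}\lambda_jAy_j=Jx_n-Jx_{n+k}$. Therefore
$$\|Ay_n\|\le\frac Kk\|Jx_n-Jx_{n+k}\|+\frac{KRk}{\sqrt N}.$$
The bound $\|Jx_n-Jx_{n+k}\|\le KR$ and the choice $k=\lceil N^{1/4}\rceil$ give (iii). In $L_p$, (3.1) gives
$$\|Ay_n\|\le KR\Big(\frac1k\Big(\frac k{\sqrt N}\Big)^{2/q}+\frac k{\sqrt N}\Big).$$
For $k=\lceil N^{(2-p)/4}\rceil$ both terms have order $N^{-p/4}$. This proves (ii). □

### 3.2. Lower bounds

We look for a run of the form $x_n=(\rho U)^{n-1}x$, where $U$ permutes coordinates and $1-\rho$ has order $1/N$. The operator $A$ will be linear and commute with $U$, so monotonicity becomes one sign condition for each frequency of $U$.

A large residual requires a high frequency, where the sign is naturally wrong. We correct it by using the nonlinearity of $J$ to pass a surplus from each frequency to its double. This resembles the shell models of turbulence [5], although no result about them is used.

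Two cases are built together: case (E) for equations and case (V) for variational inequalities. Fix $\mu\in(0,p-1)$. In the construction, **the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $p$**. We first choose $\delta\in(0,1)$ small in terms of $p$. We then choose $\bar\alpha\in(0,\delta^2]$ small in terms of $p$ and $\mu$. Finally we take $N$ large in terms of all these.

**Parameters.** Put $h=2\pi/N$ and $\alpha_k=2^kh$. Choose $m$ so that $\alpha:=\alpha_m$ satisfies
$$h^{(2-p)/4}\le\alpha<2h^{(2-p)/4}\ \text{ in case (E)},\qquad\bar\alpha/2<\alpha\le\bar\alpha\ \text{ in case (V)}.$$
For large $N$, both cases have $h^{(2-p)/4}\le\alpha\le\bar\alpha$, $m\ge2$ and $2^{m+2}\le N$. For $0\le k\le m$ define
$$s=\frac{\delta\sqrt h}\alpha,\qquad s_k=(m+1-k)^2s,\qquad\sigma=\sum_{k=0}^m s_k,\qquad v_k=2^{-(m-k)/2}.$$
Then
$$\alpha^2s^2=\delta^2h,\qquad h\le\alpha s^2,\qquad h\le\alpha^2,\qquad\sum_k\Big(\alpha_ks_k+\frac h{s_k}\Big)=O(\alpha s). \tag{3.2}$$
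Since $s\le h^{1/4}$ and $\sigma\le(m+1)^3s$, we also have
$$\sigma\to0\quad\text{and}\quad\sigma^2/s\to0\qquad(N\to\infty). \tag{3.3}$$
With $S_1,T$ from Lemma 2.2, set $\gamma=2Th/S_1$ and $\rho=1-\gamma$.

**The space.** Let $\Omega$ be the disjoint union of copies $\Omega_*,\Omega_0,\dots,\Omega_m$ of the discrete circle $h\mathbb Z/2\pi\mathbb Z$. Each copy carries a uniform measure. The total mass of $\Omega_*$ is 1, and that of $\Omega_k$ is
$$w_k=2^{-k}(1-v_k)\quad(k<m),\qquad w_m=s^2.$$
Thus $\Omega$ has at most $N\log_2N$ points and mass between 1 and 4. Moreover
$$w_k\alpha_k=h(1-v_k)\in[h/4,h]\qquad(k<m). \tag{3.4}$$
Define $(Uf)(t)=f(t-h)$ on $\Omega_*$ and $(Uf)(t)=f(t-\alpha_k)$ on $\Omega_k$. Let $e_*=\mathbf 1_{\Omega_*}$ and $e_k=e^{i2^kt}\mathbf 1_{\Omega_*}$.

**The starting point.** For $\tau\in[0,1]$ define
$$\xi(t)=\begin{cases}1+\sum_ks_k\cos2^kt&\text{on }\Omega_*,\\ P(t)&\text{on }\Omega_0,\dots,\Omega_{m-1},\\ 1+\varepsilon\tau\cos t&\text{on }\Omega_m.\end{cases}$$
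Then $\xi=\mathbf 1+\sum_{k=0}^m\operatorname{Re}\xi_k$, where $\xi_k$ equals

- $s_ke_k$ on $\Omega_*$;
- $\varepsilon e^{it}$ on $\Omega_k$, with an extra factor $\tau$ if $k=m$;
- $-i\varepsilon e^{2it}$ on $\Omega_{k-1}$, if $k\ge1$;

and vanishes elsewhere. We have $U\xi_k=e^{-i\alpha_k}\xi_k$ and $Ue_k=e^{-i\alpha_k}e_k$. Hence
$$b:=\xi-\rho U\xi=\gamma\mathbf 1+\sum_k\operatorname{Re}b_k,\qquad b_k=(1-\rho e^{-i\alpha_k})\xi_k.$$
Since $\gamma=O(\alpha_k)$,
$$1-\rho e^{-i\alpha_k}=\gamma+i\alpha_k+O(\alpha_k^2),\qquad\alpha_k/2\le|1-\rho e^{-i\alpha_k}|=O(\alpha_k). \tag{3.5}$$

The correction term in (1.2) will be found in the compact convex set
$$Z=\{\zeta\in\mathbb R^\Omega:\ |\zeta|\le\alpha s/8\text{ on }\Omega_*,\ |\zeta|\le\alpha_k\text{ on each }\Omega_k\}.$$
For $(\zeta,\tau)\in Z\times[0,1]$ put
$$\eta=\xi-b+\zeta,\qquad x=J^{-1}\xi,\qquad y=J^{-1}\eta,\qquad d=y-x.$$
The next three lemmas hold uniformly in $(\zeta,\tau)$.

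**Lemma 3.5.** *We have $y\asymp1$ pointwise, $d=O(\alpha)$ on $\Omega$, and $d=O(\alpha s)$ on $\Omega_*$. Moreover*
$$|[y,e_k]|\asymp s_k,\qquad|[d,e_m]|\asymp\alpha s,\qquad\|d\|_p\asymp\alpha s.$$

*Proof.* By (3.2) and (3.5),
$$\eta-\xi=O(\alpha s)\text{ on }\Omega_*,\qquad\eta-\xi=O(\alpha_k)\text{ on }\Omega_k. \tag{3.6}$$
Thus $1/2\le\xi,\eta\le3/2$. Write $x=n_\xi\xi^{q-1}$ and $y=n_\eta\eta^{q-1}$, where $n_\xi=\|\xi\|_q^{2-q}\asymp1$ and $n_\eta=\|\eta\|_q^{2-q}\asymp1$. Since $ms\le\sigma\le1$,
$$n_\eta-n_\xi=O(\|\eta-\xi\|_1)=O(\alpha s+mh+\alpha s^2)=O(\alpha s).$$
So $d=O(\alpha s)$ on $\Omega_*$ and $d=O(\alpha_k+\alpha s)$ on $\Omega_k$. By (3.2) and (3.4), $\sum_kw_k\alpha_k^p=O(\alpha^ps^2)$. Therefore $\|d\|_p=O(\alpha s)$.

The frequencies $0,\pm1,\pm2,\pm4,\dots,\pm2^m$ are distinct modulo $N$. Taylor expansion and (3.3) give
$$[\xi^{q-1},e_k]=\tfrac{q-1}2s_k+O(\sigma^2)\asymp s_k. \tag{3.7}$$
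This number is real, because $\xi$ is even on $\Omega_*$. Replacing $\xi$ by $\eta$ changes it by $O(\alpha s)$, so $|[y,e_k]|\asymp s_k$.

On $\Omega_*$ we have $\eta^{q-1}-\xi^{q-1}=(q-1)(\zeta-b)+O(\sigma\alpha s)$. Together with (3.7), this gives
$$[d,e_m]=n_\eta(q-1)[\zeta-b,e_m]+O(\sigma\alpha s).$$
Here $|[b,e_m]|\ge\alpha s/4$ and $|[\zeta,e_m]|\le\alpha s/8$. Hence $\|d\|_p\ge|[d,e_m]|\gtrsim\alpha s$. □

The next lemma provides the sign conditions.

**Lemma 3.6.** *Put $W_k=\operatorname{Re}[y,b_k]$. Then $W_k>0$ for $0\le k\le m$, and $W:=\sum_kW_k\asymp h$.*

*Proof.* We compute the contribution of each circle to $W_k/n_\eta=\int\eta^{q-1}\operatorname{Re}b_k$.

By (3.6) and (3.7), the circle $\Omega_*$ contributes
$$(1-\rho\cos\alpha_k)s_k[\xi^{q-1},e_k]+O(\alpha s\,\alpha_ks_k).$$
The first term is nonnegative and is $O((h+\alpha_k^2)s_k^2)$. The error is $O(\delta^2hv_k)$, since $\alpha_ks_k=O(\alpha sv_k)$.

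On $\Omega_k$ with $k<m$, we have $\eta^{q-1}=F+O(\alpha_k)$ and
$$\operatorname{Re}b_k=\varepsilon(\gamma\cos t-\alpha_k\sin t)+O(\alpha_k^2).$$
The means in Lemma 2.2 differ from their Riemann sums by $O(h)$. So this circle contributes
$$w_k(\gamma S_1-\alpha_kT)+O(h\alpha_k).$$

On $\Omega_{k-1}$ with $k\ge1$, we have $\operatorname{Re}b_k=\varepsilon(\gamma\sin2t+\alpha_k\cos2t)+O(\alpha_k^2)$. In the same way, this circle contributes
$$w_{k-1}(\gamma S_2+\alpha_{k-1}T)+O(h\alpha_k).$$

On $\Omega_m$ the function $\xi$ is even, so $\xi^{q-1}\sin t$ has mean zero. This circle contributes $O(s^2(\gamma+\alpha^2))=O(\delta^2h)$ when $k=m$.

Since $\alpha_k\le\delta^2v_k$ and $v_m=1$, all error terms are $O(\delta^2hv_k)$. For $1\le k\le m$, (3.4) shows that the terms containing $T$ add up to
$$Th(v_k-v_{k-1})\ge Thv_k/4.$$
For $k=0$, the choice of $\gamma$ gives $w_0(\gamma S_1-hT)=w_0Th\ge Thv_0/4$. All remaining main terms are nonnegative. Thus, for small $\delta$,
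$$W_k/n_\eta\ge hv_k\big(T/4-O(\delta^2)\big)\ge Thv_k/8.$$
The same computation gives $W_k=O(hv_k+h2^{-k}+hs_k^2+\alpha_k^2s_k^2)$, and these bounds sum to $O(h)$. □

**The operator.** In case (E), put $\nu_k=0$ and $\ell=0$. In case (V), put
$$\nu_k=b_k\mathbf 1_{\Omega_0\cup\dots\cup\Omega_{m-1}}+\chi_ke_k,\qquad\ell=\beta\mathbf 1_{\Omega_{m-1}},$$
where $\chi_k\in\mathbb C$ and $\beta>0$ are determined by
$$[y,\nu_k]=W_k,\qquad\langle y,\ell\rangle=W. \tag{3.8}$$
By (3.4) and Lemmas 3.5 and 3.6, $\chi_k=O(h/s_k)$ and $\beta\asymp\alpha$.

In both cases define
$$f_k=b_k-\nu_k,\qquad f_*=\gamma\mathbf 1+\ell,\qquad\nu=\sum_k\operatorname{Re}\nu_k-\ell,$$
$$A=A_{f_*,e_*}+\sum_{k=0}^mA_{f_k,e_k}.$$
We have $[y,f_*]>0$, and $\operatorname{Re}[y,f_k]$ equals $W_k$ or $0$. By Lemma 2.3, $A$ is linear and monotone, commutes with $U$, and satisfies
$$Ay+\nu=b. \tag{3.9}$$

**Lemma 3.7.** *Put $\omega=\tau\alpha s^{2/q-1}$ and $Q=\|Ad\|_q/\|d\|_p$. Then $Ad\in Z$. There is $K_0\ge1$, depending only on $p$, such that*
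$$\omega/K_0\le Q\le\|A\|\le K_0\omega+\mu/2. \tag{3.10}$$

*Proof.* Let $a_k=\alpha_ks_k+h/s_k$, so that $\sum a_k=O(\alpha s)$ by (3.2). On $\Omega_*$, the function $f_k$ is a multiple of $e_k$ with coefficient $O(a_k)$. Outside $\Omega_*$, it is supported on $\Omega_{k-1}\cup\Omega_k$ (with $\Omega_{-1}=\emptyset$), is $O(\alpha_k)$ pointwise, and has $L_1$ norm $O(s_ka_k)$. Lemma 3.5 therefore gives
$$[y,f_k]=O(s_ka_k),\qquad[d,f_k]=O(\alpha s_ka_k),\qquad\frac{[d,e_k]}{[y,e_k]}=O(\alpha).$$
By (2.3), $A_{f_k,e_k}d$ is $O(\alpha a_k)$ on $\Omega_*$, is $O(\alpha\alpha_k)$ on $\Omega_{k-1}\cup\Omega_k$, and vanishes elsewhere.

Similarly, $[y,e_*]\asymp1$, $\|f_*\|_1=O(h)$, $f_*=\gamma$ on $\Omega_*$, and $f_*=O(\alpha_k)$ on $\Omega_k$. So $A_{f_*,e_*}d$ is $O(\alpha h)$ on $\Omega_*$ and $O(\alpha\alpha_k)$ on $\Omega_k$. In total,
$$Ad=O(\alpha\cdot\alpha s)\text{ on }\Omega_*,\qquad Ad=O(\alpha\cdot\alpha_k)\text{ on }\Omega_k.$$
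Thus $Ad\in Z$ when $\bar\alpha$ is small.

We next bound $\|A\|$ by Lemma 2.3(ii), splitting each $f_k$ according to the circles.

- The operator $A_{f_*,e_*}$ has norm $O(h^{1/q})$.
- The terms containing $[y,f_k]$ and the parts on $\Omega_*$ contribute $O(\sum a_k/s_k)=O(\alpha)$.
- The part on $\Omega_m$ contributes $O(\tau\alpha s^{2/q}/s)=O(\omega)$.
- The parts on $\Omega_0,\dots,\Omega_{m-1}$ vanish in case (V). In case (E), by (3.4), they contribute
$$O\Big(s^{-1}\sum_k\alpha_k^{1/p}h^{1/q}\Big)=O\big(\delta^{-1}h^{(p-1)(2-p)/(4p)}\big).$$

For small $\bar\alpha$ and large $N$, the terms other than $O(\omega)$ total at most $\mu/2$.

Finally, on $\Omega_m$ the function $Ad$ is a constant plus $\operatorname{Re}\big(b_m[d,e_m]/[y,e_m]\big)$. By Lemma 3.5 and (3.5), its first Fourier coefficient has modulus $\asymp\tau\alpha^2$. Hence
$$\|Ad\|_q\gtrsim\tau\alpha^2w_m^{1/q}=\omega\alpha s\asymp\omega\|d\|_p.\qquad\square$$

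**Lemma 3.8.** *There is $(\zeta,\tau)\in Z\times[0,1]$ for which*
$$Jx-Ax=Jy+\nu,\qquad Jy-(Ay-Ax)=J(\rho Ux),\qquad\|Ax-Ay\|=\mu\|x-y\|>0. \tag{3.11}$$
*For this choice, $\omega\asymp\mu$ and $\|A\|\le K_p\mu$, where $K_p=K_0^2+1$.*

*Proof.* If $\tau=0$, then $Q\le\mu/2$ by (3.10). If $\tau=1$, then
$$\omega=\alpha^{2/p}(\delta\sqrt h)^{-(2-p)/p}\ge\delta^{-(2-p)/p},$$
so $Q>1>\mu$ when $\delta$ is small in terms of $p$.

By Lemmas 3.5 and 3.7, the map
$$(\zeta,\tau)\longmapsto\big(Ad,\ \min\{1,\max\{0,\tau+\mu-Q\}\}\big)$$
is a continuous self-map of $Z\times[0,1]$. Brouwer's theorem gives a fixed point. The estimates above exclude $\tau=0$ and $\tau=1$, so $Q=\mu$ and $\zeta=Ay-Ax$. Using (3.9),
$$Jx-Ax-Jy=b-\zeta-Ax=b-Ay=\nu,\qquad Jy-\zeta=\rho U\xi=J(\rho Ux).$$
This proves (3.11). By (3.10), $\mu/(2K_0)\le\omega\le K_0\mu$ and $\|A\|\le K_p\mu$. □

**Theorem 3.9.** *Let $1<p<2$, $0<\mu<p-1$ and $\lambda_1>0$. There are $c_0>0$ and $N_0$, depending only on $p$ and $\mu$, with the following property.*

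*Let $N\ge N_0$, and let $E$ be an $L_p$ space of dimension at least $N\log_2N$, possibly infinite. There are a linear monotone operator $A:E\to E^*$ with $\|A\|\le K_p\mu/\lambda_1$ and a unit vector $x_1$ such that, for $B=0$ and every nonnegative sequence $\{\theta_n\}$, summable or not, Algorithm 1 has $\lambda_n\equiv\lambda_1$ and*
$$\min_{n\le N}\|Ay_n\|\ge\frac{c_0}{\lambda_1}N^{-p/4}.$$

*Proof.* First let $E=L_p(\Omega)$ and $\lambda_1=1$. Take $A,x,y$ from Lemma 3.8 in case (E), where $\nu=0$. By (3.11), the start $x_1=x$ gives
$$y_1=y,\qquad x_2=\rho Ux,\qquad\lambda_2=\min\{1,1+\theta_1\}=1.$$
The map $\rho U$ commutes with $J$ and $A$, and it multiplies norms by $\rho$. By induction,
$$x_n=(\rho U)^{n-1}x,\qquad y_n=(\rho U)^{n-1}y,\qquad\lambda_n=1,\qquad r_n=\rho^{n-1}r_1. \tag{3.12}$$
Since $\gamma=O(1/N)$, we have $\rho^N\gtrsim1$. The first Fourier coefficient of $Ay=b$ on $\Omega_m$ gives
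$$r_1\gtrsim\tau\alpha s^{2/q}=\omega s\gtrsim\mu\delta h^{p/4}.$$
The iteration is positively homogeneous and $\|x\|\asymp1$, so we may normalize $x_1$. For general $\lambda_1$, replace $A$ by $A/\lambda_1$.

For general $E$, choose as many disjoint sets of finite positive measure as $\Omega$ has points. Their rescaled indicators, and averaging over them, give a linear isometry $\iota:L_p(\Omega)\to E$ and a linear contraction $\mathcal P:E\to L_p(\Omega)$ with $\mathcal P\iota=I$. Then $\mathcal P^*$ is an isometry and $J\iota=\mathcal P^*J$. The operator $\mathcal P^*A\mathcal P$ generates the iterates $\iota x_n,\iota y_n$, with the same steps and residuals. □

Here $z=0$ is a solution and $R=1$, and the bound on $\|A\|$ does not depend on $N$. Thus Theorem 3.9 matches Theorem 3.4(ii) whenever $L\ge K_p\mu/\lambda_1$.

## 4. Theoretical applications

### 4.1. The case of variational inequality problem

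For a nonempty closed convex set $C$, let
$$N_C(y)=\{v\in E^*:\langle u-y,v\rangle\le0\ \ \forall u\in C\}\qquad(y\in C).$$
With $B=N_C$, problem (1.1) is the variational inequality for $A$ on $C$. We show that a linear operator on a cone already attains the rate of Theorem 3.4(i). As Algorithm 1 allows, the starting point is not required to lie in $C$.

**Theorem 4.1.** *Let $p,\mu,\lambda_1$ be as in Theorem 3.9. There are $c_0>0$ and $N_0$, depending only on $p$ and $\mu$, with the following property.*

*Let $N\ge N_0$, and let $E$ be an $L_p$ space of dimension at least $N\log_2N$. There are a closed convex cone $C$, a linear monotone operator $A$ with $\|A\|\le K_p\mu/\lambda_1$ and a unit vector $x_1\in E$ such that, for $B=N_C$ and every nonnegative $\{\theta_n\}$, Algorithm 1 has $\lambda_n\equiv\lambda_1$ and*
$$\min_{n\le N}\operatorname{dist}\big(0,Ay_n+N_C(y_n)\big)\ge\frac{c_0}{\lambda_1}N^{-1/q}.$$

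*Proof.* Again begin with $E=L_p(\Omega)$ and $\lambda_1=1$. Apply Lemma 3.8 in case (V), and put
$$G(u)=\sum_k|[u,\nu_k]|-\langle u,\ell\rangle,\qquad C=\{u:G(u)\le0\}.$$
Then $C$ is a closed convex cone with $UC=C$, and $0$ solves (1.1).

By (3.8) and Lemma 3.6, $G(y)=0$ and every $[y,\nu_k]$ is positive. Hence $G$ is differentiable at $y$ with gradient $\nu$. This gradient is nonzero, since its mean on $\Omega_{m-1}$ is $-\beta$. As $G$ is convex, it follows that
$$N_C(y)=\{a\nu:a\ge0\}.$$
The graph of $N_C$ is invariant under applying $\rho U$ to both coordinates. So (3.11) again implies (3.12).

It remains to bound $r_1$. For $a\ge0$, (3.9) gives
$$Ay+a\nu=\gamma+(1-a)\beta+a\operatorname{Re}(b_{m-1}+b_m)\qquad\text{on }\Omega_{m-1}.$$
If $a\le1/2$, the mean of this function is at least $\beta/2\gtrsim\alpha$. If $a>1/2$, its first Fourier coefficient has modulus $\gtrsim\alpha$. Therefore
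$$r_1\gtrsim\alpha w_{m-1}^{1/q}\gtrsim\bar\alpha h^{1/q}.$$
Normalize, rescale and embed as in Theorem 3.9, using the cone $\mathcal P^{-1}(C)$. Its normal cone at $\iota y_n$ is $\mathcal P^*N_C(y_n)$, so the embedding preserves residuals. □

**Remark 4.2.** The same sharp orders hold for (1.2) with any constant step $0<\lambda<(p-1)/L$. For the upper bounds, this method is Algorithm 1 with $\lambda_1=\lambda$, $\mu=\lambda L$ and $\theta_n=0$. For the lower bounds, apply Theorems 3.9 and 4.1 with $\lambda_1=\lambda$ and $\mu=\lambda L/K_p$. In particular, unconstrained mirror-prox with such a step and prox-function $\frac12\|\cdot\|_p^2$ has dimension-free worst-case best residual of exact order $N^{-p/4}$.

### 4.2. The case of a weakly sequentially continuous duality mapping

The preceding examples depend on $N$. Also, [14, Theorem 3.4] assumes that $J$ is weakly sequentially continuous. We now meet this hypothesis with fixed problems, at the cost of a logarithm. Let
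$$X_p=\Big(\bigoplus_{j\ge1}\ell_p^{\,j2^j}\Big)_{\ell_2}.$$

**Theorem 4.3.** *For $1<p<2$, the space $X_p$ satisfies (A1) with $c=p-1$ and $\kappa=q-1$, and its duality mapping is weakly sequentially continuous.*

*Let $0<\mu<p-1$ and $\lambda_1>0$. There are a bounded linear monotone operator $A$ on $X_p$, a point $x_1$ and $c_1>0$ such that, for $B=0$ and every nonnegative $\{\theta_n\}$, Algorithm 1 satisfies*
$$r_n\ge\frac{c_1\,n^{-p/4}}{\log(n+1)}\qquad\text{for all }n\ge1.$$
*The same statement holds with $n^{-1/q}$ in place of $n^{-p/4}$ for $B=N_C$, where $C$ is a suitable closed convex cone.*

*Proof.* The mapping $J$ acts block by block, and squared norms add over blocks. So 2-uniform convexity and (2.2) pass to $X_p$ with the same constants. The dual is an $\ell_2$-sum of spaces with a common modulus of convexity. It is uniformly convex by [4], so $X_p$ is uniformly smooth. A bounded sequence in $X_p$ or $X_p^*$ converges weakly exactly when it converges in every block. Hence $J$ is weakly sequentially continuous.

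For each $j$ with $2^j\ge N_0$, place in block $j$ the example of Theorem 3.9 or Theorem 4.1 for $N=2^j$, and divide its starting point by $j$. In the other blocks use the zero operator, no constraint and the zero starting point. Let $A$ be the direct sum of the operators, and let $C$ consist of the vectors whose blocks lie in the respective cones.

With step $\lambda_1$, the blocks evolve independently. The identity $\lambda_1\|Ax_n-Ay_n\|=\mu\|x_n-y_n\|$ holds in every block, and hence in $X_p$, where both sides are nonzero. By induction, $\lambda_n\equiv\lambda_1$.

Given $n$, take the least $j\ge1$ with $2^j\ge\max\{n,N_0\}$. The residual $r_n$ is at least the residual in block $j$. This is at least $c_0(\lambda_1j)^{-1}2^{-jp/4}$ in the first case and $c_0(\lambda_1j)^{-1}2^{-j/q}$ in the second. □

Taking $p$ close to 1 and using Theorem 3.4(iii), we obtain the following.

**Corollary 4.4.** *Consider Algorithm 1 under Assumption 3.1 with $J$ weakly sequentially continuous.*

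(i) *For $B=0$, one always has $\min_{n\le N}r_n=O(N^{-1/4})$. For each $a>1/4$ there is a space and an instance with $n^ar_n\to\infty$.*

(ii) *For each $a>0$ there is a space and an instance with $B=N_C$ and $n^ar_n\to\infty$.*

## 5. Conclusions

We have determined how far the convergence theorem for Algorithm 1 of [14] can be strengthened to a residual estimate. In infinite-dimensional $L_p$, $1<p<2$, with $L\ge K_p\mu/\lambda_1$, the exact exponents are $p/4$ for equations and $(p-1)/p$ for variational inequalities and inclusions. No choice of the increments $\theta_n$ improves them. Over all admissible spaces the exponents fall to $1/4$ and $0$. The lower bounds concern the iterates of this algorithm. They do not cover its Halpern variant or the subclass of convex minimization problems.
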